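\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\un}[1]{\underline{#1}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\title{Accelerated Forward-Backward Dynamics and Splitting Algorithms
for Comonotone Inclusions with Arbitrarily Varying Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies forward-backward dynamics for $0\in(A+B)(x)$ in a real
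Hilbert space, with $A$ maximal $\rho$-comonotone and $B$ $\nu$-cocoercive.
The step size may be any measurable function with values in a compact subset
of $\{\gamma>0:\gamma^2<4\nu(\rho+\gamma)\}$, and this interval cannot be
enlarged. We construct a second-order system whose velocity and unscaled
forward-backward residual are $o(1/t)$ and whose trajectories converge
strongly to the solution nearest to a given anchor. For the recent system of
Tang and Dong, we remove all regularity assumptions on the step size and
improve their velocity and residual rates by a factor $\sqrt{\log t}$, which
is optimal. The proofs rest on a new comparison between the residuals at two
different times. They apply equally in discrete time and give a strongly
convergent splitting algorithm with residual $o(1/n)$ whose step sizes and
relaxation parameters may change arbitrarily within the admissible region.
\end{abstract}

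\section{Introduction}
Let $\HH$ be a real Hilbert space. We are concerned with the inclusion
\begin{equation}\label{eq:problem}
0\in(A+B)(x),
\end{equation}
where $A:\HH\rightrightarrows\HH$ is maximal $\rho$-comonotone,
$B:\HH\to\HH$ is $\nu$-cocoercive, $\nu+\rho>0$, and
$S:=\zer(A+B)\ne\emptyset$. Negative values of $\rho$ allow $A$ to be
nonmonotone \cite{BMW}. The accuracy of a point $x$ is measured by the
forward-backward residual $R_\gamma(x):=x-J_{\gamma A}(x-\gamma Bx)$, where
$J_{\gamma A}:=(\Id+\gamma A)^{-1}$.

For a constant step size the theory is well developed. By the work of Bartz,
Dao and Phan \cite{BDP}, $R_\gamma$ is cocoercive whenever $\gamma$ belongs to
\[
I:=\Big(\max\big\{0,\,2\nu-2\sqrt{\nu(\nu+\rho)}\big\},\
2\nu+2\sqrt{\nu(\nu+\rho)}\Big).
\]
Results for a single cocoercive operator $V$ therefore apply to $V=R_\gamma$.
Bo\c t and Csetnek \cite{BC} proved $\|V(x(t))\|=o(t^{-1/2})$ for
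$\dot x+V(x)=0$. An anchoring term gives $O(1/t)$ and strong convergence
\cite{BN}. The system
\begin{equation}\label{eq:ogda}
\ddot x+\frac{\alpha}{t}\dot x+\frac{d}{dt}V(x)+\frac{\alpha}{2t}V(x)=0,
\qquad\alpha>2,
\end{equation}
of Bo\c t, Csetnek and Nguyen \cite{BCN} gives $o(1/t)$ and weak convergence;
see \cite{BCF,BNZ,TrD} for related algorithms. Recently, Zhang, Zhou and Zhang
\cite{ZZZ} added a Tikhonov term to \eqref{eq:ogda} and obtained $o(1/t)$
together with strong convergence, in continuous and in discrete time.

A varying step size changes the operator $V$ along the trajectory. Tang and
Dong \cite{TD} treated this situation with the system
\begin{equation}\label{eq:TD}
\ddot x+\alpha(t)\dot x+\beta(t)\frac{d}{dt}T_{\lambda(t),\gamma(t)}(x)
+b(t)T_{\lambda(t),\gamma(t)}(x)=0,
\qquad T_{\lambda,\gamma}:=\frac{R_\gamma}{\lambda},
\end{equation}
whose coefficients are recalled in Section~\ref{sec:wp}. They assume that
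$\gamma(t)$ stays in a compact subset of $(\max\{0,-2\rho\},2\nu)\subsetneq I$,
and they impose twelve further conditions, which include $\dot\gamma=O(1/t)$
and $\lambda(t)\ge ct^2$. Their main results \cite[Theorems 4.2 and 4.3]{TD}
give weak convergence, $\|\dot x\|=o(1/t)$ and
$\|T_{\lambda,\gamma}(x)\|=o(1/\lambda)$. The last estimate says that
$R_{\gamma(t)}(x(t))\to0$, with no rate. For monotone problems in discrete
time, Sadeghi, Banert and Giselsson \cite{SBG} allow varying steps, but in
their $O(1/n)$ regime their assumptions force
$\gamma_n-\gamma_{n-1}\le C/n$. Jiang and Yoon \cite{JY} prove an
$O(1/\sum_{i\le n}\gamma_i)$ bound for anchored proximal and extra-proximal
steps of varying length, again for monotone operators and without an
independent relaxation parameter.

We show that the best conclusions known for a constant step size can be had
with no restriction on how the step size varies. Given an anchor
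$\hat x\in\HH$, a number $k>1$ and a function such as
$\varepsilon(t)=1/(t\log t)$, we propose the system
\begin{equation}\label{eq:new}
\left\{\begin{aligned}
&\frac{d}{dt}(\dot x+r)+\Big(\frac{2k+1}{t}+\varepsilon\Big)\dot x
+\Big(\frac{k+1}{t}+\varepsilon\Big)r+\frac{k\varepsilon}{t}(x-\hat x)=0,\\
&r\in A(x+\gamma(t)\dot x)+Bx,
\end{aligned}\right.
\end{equation}
which has an explicit forward-backward form. For every measurable $\gamma$
with values in a compact subset of $I$, we prove the following.
\begin{enumerate}
\item The trajectories of \eqref{eq:new} converge strongly to the projection
$P_S\hat x$, and $\|\dot x\|+\|R_{\gamma}(x)\|=o(1/t)$
(Theorem~\ref{thm:main}). In the normalization $\lambda=t^2$ of \cite{TD},
this residual rate reads $o(1/t^3)$ in place of $o(1/t^2)$. It does not come
from a rescaling of time: the explicit discretization has the same rate
(Theorem~\ref{thm:alg}).
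\item For \eqref{eq:TD} itself, two conditions on the coefficients replace the
twelve, and the velocity and residual rates improve by a factor
$\sqrt{\log t}$ (Corollary~\ref{cor:TD}). We also give a condition for strong
convergence, a question left for future work in \cite{TD}.
\end{enumerate}
Proposition~\ref{prop:sharp} shows that the interval $I$ and the factor
$\sqrt{\log t}$ are sharp.

Several ingredients come from earlier work. The combination of
\eqref{eq:ogda} with a nonintegrable Tikhonov coefficient of size $o(1/t)$,
a two-variable formulation and the corresponding quadratic energy appear in
\cite{ZZZ}. Tikhonov terms inside the resolvent appear in \cite{BGMS}.
Testing monotonicity against an operator with a nonpositive off-diagonal kernel
is the multiplier method of control theory \cite{WB,ZF}. The new ingredient is
a multiplier adapted to $\gamma(\cdot)$, which leads to an estimate
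(Theorem~\ref{thm:key}) containing no derivative or increment of the step size.

Section~\ref{sec:pre} fixes notation and collects elementary estimates.
Section~\ref{sec:wp} gives first-order formulations and well-posedness.
Section~\ref{sec:asy} contains the asymptotic analysis,
Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:con} the questions
that remain open.

\section{Preliminaries}\label{sec:pre}
\begin{definition}[\cite{BMW}]
An operator $A$ is $\rho$-comonotone if $\ip{x-y}{u-v}\ge\rho\|u-v\|^2$
whenever $u\in Ax$ and $v\in Ay$. It is maximal $\rho$-comonotone if, in
addition, it has no proper $\rho$-comonotone extension. A map $B:\HH\to\HH$ is
$\nu$-cocoercive if it is $\nu$-comonotone with $\nu>0$.
\end{definition}

\begin{proposition}[\cite{BDP,BMW}]\label{prop:res}
Let $A$ be $\rho$-comonotone and $\gamma>\max\{0,-\rho\}$. Then $J_{\gamma A}$
is at most single-valued, and it has full domain exactly when $A$ is maximal
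$\rho$-comonotone.
\end{proposition}

For $A,B$ as in \eqref{eq:problem} and $\gamma>\max\{0,-\rho\}$, set
\[
F_\gamma(x,p):=\frac{x-J_{\gamma A}(x-\gamma Bx-\gamma p)}{\gamma},
\qquad F_\gamma(x):=F_\gamma(x,0)=\frac{R_\gamma(x)}{\gamma}.
\]
Then
\begin{equation}\label{eq:graph}
v=F_\gamma(x,p)\iff v-p-Bx\in A(x-\gamma v),
\end{equation}
and in particular $\zer F_\gamma=S$. We also put
\[
\mu(\gamma):=\frac{4\nu(\rho+\gamma)-\gamma^2}{4(\nu+\rho)},\qquad
\omega(\gamma):=\frac{\gamma+2\rho}{2(\nu+\rho)},\qquad \ell:=\sup I.
\]
Note that $I=\{\gamma>0:\mu(\gamma)>0\}$, that $\gamma+\rho>0$ on $I$, and
that $\mu\le\mu(2\nu)=\nu\le\ell/2$. For $h\ge0$, $a_1,a_2\in\HH$ and
$a=a_1+a_2$, completing the square gives
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_{\gamma,h}(a_1,a_2)&:=\gamma\ip{a_1}{a}-\tfrac h2\|a\|^2
+\rho\|a_1\|^2+\nu\|a_2\|^2\\
&\phantom{:}=\big(\mu(\gamma)-\tfrac h2\big)\|a\|^2
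+(\nu+\rho)\|a_2-\omega(\gamma)a\|^2.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\gamma>0$ and $h\ge0$ satisfy $\mu(\gamma)-h/2\ge\mu_0>0$. There are
$c_0,C>0$, depending only on $\rho,\nu,\mu_0$, such that:
\begin{enumerate}
\item[(i)] $Q_{\gamma,h}(a_1,a_2)\ge c_0(\|a_1\|^2+\|a_2\|^2)$.
\item[(ii)] If $\gamma'\in I$, $v=F_\gamma(x,p)$ and $v'=F_{\gamma'}(x',p')$,
then
\[
\|v-v'\|\le C\big(\|x-x'\|+\|p-p'\|+|\gamma-\gamma'|\,\|v'\|\big).
\]
\item[(iii)] If $v=F_\gamma(x,p)$ and $\bar x\in S$, then
$\ip{v-p}{x-\bar x}\ge(\frac h2+\frac{c_0}8)\|v\|^2-C\|p\|^2$.
\item[(iv)] $F_\gamma$ is $\mu(\gamma)$-cocoercive.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from \eqref{eq:Q}, since $\omega$ is bounded on $I$. In
the setting of (ii), put $a_2=Bx-Bx'$ and $a_1=(v-p)-(v'-p')-a_2$. Adding the
comonotonicity inequality for the points given by \eqref{eq:graph} to the
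cocoercivity inequality for $B$ yields
\[
\ip{a_1+a_2}{x-x'}\ge Q_{\gamma,0}(a_1,a_2)
+\ip{a_1}{\gamma(p-p')+(\gamma-\gamma')v'}.
\]
With (i) and the Cauchy--Schwarz inequality this gives (ii), and with
\eqref{eq:Q} it gives (iv). For $x'=\bar x$ and $p'=v'=0$, Young's inequality
bounds the right-hand side below by
$(\frac h2+\frac{c_0}4)\|v-p\|^2-C\|p\|^2$. A second use of Young's inequality
proves (iii).
\end{proof}

By (iv), $F_{2\nu}$ is maximally monotone. Hence $S$ is closed and convex, and
the graph of $F_{2\nu}$ is sequentially closed in the weak-strong topology
\cite{BaC}.

The next definition lets us treat continuous and discrete time together.
For continuous time alone, one can set $h=0$ and ignore $\Pi$ and all
underlines.

\begin{definition}\label{def:time}
Fix $t_0>0$. In \emph{continuous time}, every $t\ge t_0$ is a \emph{node},
$h=0$, $\un f=\Pi f=f$, $D\phi=\dot\phi$, and every measurable function is
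called \emph{stepwise}.

In \emph{discrete time}, the nodes are $t_0<t_1<\cdots$, with
$t_n\to\infty$. On the cell $[t_n,t_{n+1})$ we put $h=t_{n+1}-t_n$,
$\un t=t_n$ and $\un f=f(t_n)$, and $\Pi f$ is the mean value of $f$ over the
cell. We set $D\phi(t_n)=(\phi(t_{n+1})-\phi(t_n))/h(t_n)$. A function is
stepwise if it is constant on each cell.

In both cases, a \emph{path} is a locally absolutely continuous function with
a stepwise derivative.
\end{definition}

Limits as $t\to\infty$ are taken along nodes. In continuous time, relations
involving derivatives are meant almost everywhere. Between two nodes,
$\int\ip gf=\int\ip g{\Pi f}$ for stepwise $g$. A path $x$ satisfies
$\un x=\Pi x-\frac h2\dot x$ and, at nodes,
\begin{equation}\label{eq:chain}
D\big(\tfrac12\|x-\bar x\|^2\big)=\ip{\dot x}{x-\bar x}+\tfrac h2\|\dot x\|^2.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $\phi$ be locally absolutely continuous and let $\eta\ge0$ be stepwise and
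locally integrable. Suppose that $h\eta\le1$ and $D\phi\le\eta(M-\phi)$ from a
node $s$ onward, where $M\in\mathbb R$. Then
$\phi(t)-M\le(\phi(s)-M)_+\exp(-\int_s^t\eta)$ at all nodes $t\ge s$.
\end{lemma}

\begin{proof}
Use an integrating factor in continuous time. In discrete time, use induction
and $0\le1-h\eta\le e^{-h\eta}$.
\end{proof}

\section{Well-posedness of the Systems}\label{sec:wp}
Unless stated otherwise, we work under the following assumptions.

\smallskip\noindent
\textbf{(H1)} $A$ is maximal $\rho$-comonotone, $B$ is $\nu$-cocoercive,
$\nu+\rho>0$, and $S\ne\emptyset$.

\smallskip\noindent
\textbf{(H2)} The function $\gamma$ is positive and stepwise, and
$\mu(\gamma(t))-h(t)/2\ge\mu_0>0$ for all $t\ge t_0$.

\smallskip\noindent
\textbf{(H3)} $k>1$, and $\varepsilon:[t_0,\infty)\to(0,\infty)$ is
nonincreasing, with $t\varepsilon(t)\to0$ and
$\int_{t_0}^\infty\varepsilon=\infty$.

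\smallskip
In continuous time, (H2) holds for every measurable $\gamma$ with values in a
compact subset of $I$. In all cases it implies $\gamma\le\ell$ and
$h\le\ell$. We write $x^*:=P_S\hat x$. We shall study the anchored system
\begin{equation}\label{eq:F}
\dot x=-F_{\gamma(t)}(\un x)-\eta(t)(\un x-\hat x),
\end{equation}
where $\eta\ge0$ is stepwise and locally bounded, and the accelerated system
\begin{equation}\label{eq:A}
\dot x=-F_{\gamma(t)}(\un x,\un p),\qquad
\dot z=\un p+\un\varepsilon\,(\hat x-\un z),\qquad
p(t):=\frac kt\big(x(t)-z(t)\big).
\end{equation}

\begin{theorem}
For any initial data, each of \eqref{eq:F} and \eqref{eq:A} has a unique
global solution, which is a locally Lipschitz path. In continuous time,
\eqref{eq:A} is equivalent to \eqref{eq:new}, where $x$ and $\dot x+r$ are
required to be locally absolutely continuous.
\end{theorem}

\begin{proof}
In discrete time both systems are explicit recursions. In continuous time,
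Lemma~\ref{lem:basic}(ii) shows that $F_{\gamma(t)}(x,p)$ is measurable in $t$
and Lipschitz in $(x,p)$, uniformly in $t$. It vanishes at $(x^*,0)$. The
Cauchy--Lipschitz theorem for Carath\'eodory fields therefore applies.

Put $r=-\dot x-p$. By \eqref{eq:graph}, the first equation of \eqref{eq:A} is
the inclusion in \eqref{eq:new}. Since $z=x-tp/k$, the second equation is
equivalent to
\[
\dot p+\Big(\frac{k+1}t+\varepsilon\Big)p
=\frac kt\dot x+\frac{k\varepsilon}t(x-\hat x),
\]
which is the differential equation in \eqref{eq:new}.
\end{proof}

We now relate \eqref{eq:TD} to \eqref{eq:F}. The coefficients in \cite{TD}
are built from $C^1$ functions $\lambda,\delta,\theta>0$ and $\Gamma<1$:
\begin{equation}\label{eq:coef}
\alpha=\frac{\delta-\dot\Gamma}{1-\Gamma}-\frac{\dot\delta}{\delta},\qquad
\beta=\frac{\lambda\theta}{1-\Gamma},\qquad
b=\frac{(\lambda\theta)'-\lambda\theta\dot\delta/\delta}{1-\Gamma}.
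\end{equation}
As observed in \cite[Section 5.1]{TD}, equation \eqref{eq:TD} says that
$x+\delta^{-1}((1-\Gamma)\dot x+\theta R_\gamma(x))$ has derivative zero. Thus
\begin{equation}\label{eq:int}
(1-\Gamma)\dot x+\theta R_{\gamma(t)}(x)+\delta(x-\hat x)=0
\end{equation}
for a point $\hat x$ determined by the Cauchy data. When $\gamma$ is only
measurable, with values in a compact subset of $I$, we take \eqref{eq:int} as
the meaning of \eqref{eq:TD}. The locally bi-Lipschitz change of time
\begin{equation}\label{eq:tau}
\tau(t):=1+\int_{t_0}^t\frac{\theta\gamma}{1-\Gamma}
\end{equation}
turns \eqref{eq:int} into \eqref{eq:F}, with $\eta=\delta/(\theta\gamma)$.

\section{Asymptotic Behavior of the Trajectories}\label{sec:asy}
For a constant step size, last-iterate rates are obtained by differentiating
the residual, which is impossible when $\gamma$ is only measurable. We instead
average the comonotonicity inequality over all pairs of times. The following
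lemma constructs suitable weights. In the lemma and in
Section~\ref{sec:key}, integrals without limits are taken over $[s,T]$.

\begin{lemma}\label{lem:mult}
Let $s<T$ be nodes, let $L\ge2\ell$, and let $\sigma$ be a stepwise real
function with $|\sigma|\le\ell$. For each stepwise $a\in L^2(s,T;\HH)$ there
are unique paths $u,j\in H^1(s,T;\HH)$ such that, with $e:=-\frac{d}{dt}j$,
\begin{equation}\label{eq:bvp}
\dot u=\Pi j+\sigma e,\qquad a=\Pi u+\sigma\dot u+L^2e,\qquad
u(s)=\ell j(s),\qquad j(T)=0.
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(i)] For every path $\varphi\in H^1(s,T;\HH)$,
\begin{equation}\label{eq:ibp}
\int\ip e{\Pi\varphi+\sigma\dot\varphi}
=\ip{j(s)}{\varphi(s)}+\int\ip{\dot u}{\dot\varphi}.
\end{equation}
In particular,
$\int\ip ea=\ell\|j(s)\|^2+\int(\|\dot u\|^2+L^2\|e\|^2)$.
\item[(ii)] Let $y\in L^2(s,T;\HH)$ be stepwise. If $(a,y)$ takes its values
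in a monotone subset of $\HH\times\HH$ containing $(0,0)$, then
$\int\ip ey\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Existence and assertion (i).} The coercive quadratic functional
\[
u\mapsto\ell^{-1}\|u(s)\|^2
+\int\big(\|\dot u\|^2+L^{-2}\|a-\Pi u-\sigma\dot u\|^2\big)
\]
has a minimizer $u$ on the closed subspace of paths in $H^1$. Set
$e=L^{-2}(a-\Pi u-\sigma\dot u)$ and $j(t)=\int_t^Te$. For any path
$\varphi\in H^1$, integration by parts gives
\begin{equation}\label{eq:ibp0}
\int\ip e{\Pi\varphi+\sigma\dot\varphi}
=\ip{j(s)}{\varphi(s)}+\int\ip{\Pi j+\sigma e}{\dot\varphi}.
\end{equation}
By minimality, the left-hand side also equals
$\ell^{-1}\ip{u(s)}{\varphi(s)}+\int\ip{\dot u}{\dot\varphi}$. Since
$\varphi(s)$ and the stepwise function $\dot\varphi$ are arbitrary,
\eqref{eq:bvp} follows.

Conversely, any solution of \eqref{eq:bvp} satisfies \eqref{eq:ibp0}, hence
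\eqref{eq:ibp}. For a second solution, with datum $\tilde a$, the choice
$\varphi=\tilde u$ gives
\[
\int\ip e{\tilde a}=\ell\ip{j(s)}{\tilde\jmath(s)}
+\int\big(\ip{\dot u}{\dot{\tilde u}}+L^2\ip e{\tilde e}\big).
\]
This proves uniqueness and (i). It also shows that $\mathcal L:a\mapsto e$ is
a self-adjoint linear operator of norm at most $L^{-2}$. By uniqueness,
$\mathcal L(\phi\,\xi)=(\mathcal L\phi)\xi$ for scalar functions $\phi$ and
vectors $\xi\in\HH$.

\smallskip\noindent
\textbf{A maximum principle.} Let $a$ be scalar, with $a\ge M_0$ for a constant
$M_0\le0$. We claim that
\begin{equation}\label{eq:max}
a-L^2\mathcal La\ge M_0.
\end{equation}
Put $P=u+\ell j$, $N=u-\ell j$ and $K=L^2+\sigma^2$. From \eqref{eq:bvp} we get
$Ke=a-\Pi u-\sigma\Pi j$, and therefore
\begin{align*}
\dot N&=k_+\Pi(P-N)+l_+(a-\Pi N),& N(s)&=0,\\
-\dot P&=k_-\Pi(N-P)+l_-(a-\Pi P),& P(T)&=N(T),
\end{align*}
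where
\[
k_\pm=\frac1{2\ell}\Big(1-\frac{(\ell\pm\sigma)^2}{K}\Big),
\qquad l_\pm=\frac{\ell\pm\sigma}{K}.
\]
These four coefficients lie in $[0,1/(2\ell)]$. Let $M$ be the minimum of
$\min\{P,N\}$ on $[s,T]$, and suppose that $M<M_0$. Then
\[
\dot N\ge-\ell^{-1}\Pi(N-M),\qquad -\dot P\ge-\ell^{-1}\Pi(P-M).
\]
Since $N(s)>M$, the first inequality gives $N>M$ on $[s,T]$. In continuous
time this is Gronwall's lemma. In discrete time it follows from $h\le\ell$,
from the linearity of $N$ on each cell, and from
\[
\Big(1+\frac h{2\ell}\Big)\big(N(t_{n+1})-M\big)
\ge\Big(1-\frac h{2\ell}\Big)\big(N(t_n)-M\big).
\]
Hence $P(T)>M$, and the same argument backward in time gives $P>M$ on $[s,T]$.
This contradicts the definition of $M$, so $P,N\ge M_0$. Finally,
$\Pi u+\sigma\Pi j$ is a convex combination of $\Pi P$ and $\Pi N$, and
$a-L^2e=K^{-1}\big(\sigma^2a+L^2(\Pi u+\sigma\Pi j)\big)$. This proves
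\eqref{eq:max}.

\smallskip\noindent
\textbf{Assertion (ii).} The pair $(a,y)$ is an $L^2$ limit of finitely valued
stepwise functions with values in the same monotone set. As $\mathcal L$ is
bounded, we may assume that $(a,y)=\sum_i\mathbf 1_{E_i}(a_i,y_i)$ for a finite
partition $(E_i)$ of $[s,T]$. The matrix
$w_{il}=\int\mathbf 1_{E_i}\mathcal L\mathbf 1_{E_l}$ is symmetric. Applying
\eqref{eq:max} to $\mathbf 1_{E_l}$ with $M_0=0$ gives $w_{il}\le0$ for
$i\ne l$. Applying it to the constant $-1$ with $M_0=-1$ gives
$\sum_lw_{il}\ge0$. Consequently,
\[
\int\ip ey=\sum_i\Big(\sum_lw_{il}\Big)\ip{a_i}{y_i}
-\frac12\sum_{i\ne l}w_{il}\ip{a_i-a_l}{y_i-y_l}\ge0.\qedhere
\]
\end{proof}

\subsection{A Priori Estimate of the Residual}\label{sec:key}
\begin{theorem}\label{thm:key}
Assume (H1) and (H2). For every $\vartheta>0$ there are $c,C>0$, depending only
on $\rho,\nu,\mu_0,\vartheta$, with the following property. Let $x$ be a
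locally Lipschitz path, let $p$ be any locally Lipschitz function, and set
$v:=F_\gamma(\un x,\un p)$ and $f:=\dot x+v$. Then, for all nodes $s\le T$,
\begin{equation}\label{eq:key}
c\|v(T)\|^2\le(1+\vartheta)\|v(s)\|^2+2\int_s^T\ip{\dot p}{v}
+C\int_s^T\big(\|\dot p\|^2+\|f\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $s<T$, since we shall have $c\le1$. The number $L\ge2\ell$ will
be fixed in Step~3.

\smallskip\noindent
\textbf{Step 1: averaged comonotonicity.} Define
\begin{align*}
a_1&=v-\un p-B\un x,& y_1&=\un x-\gamma v,&
\rho_1&=\rho,&\sigma_1&=\gamma-h/2,\\
a_2&=B\un x,& y_2&=\un x,&
\rho_2&=\nu,&\sigma_2&=-h/2.
\end{align*}
Then $a_1\in Ay_1$ by \eqref{eq:graph}, $a_2=By_2$, and $|\sigma_i|\le\ell$.
With $\varphi=x-x(s)$, we have
\begin{align*}
y_1-y_1(s)&=\Pi\varphi+\sigma_1\dot\varphi-\gamma f+\gamma(s)v(s),\\
y_2-y_2(s)&=\Pi\varphi+\sigma_2\dot\varphi.
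\end{align*}
Let $(u_i,j_i,e_i)$ be given by Lemma~\ref{lem:mult} for the function
$\sigma_i$ and the datum $a_i-a_i(s)$. Write $u=u_1+u_2$, $j=j_1+j_2$ and
$e=e_1+e_2$. The pair
\[
\big(a_i-a_i(s),\ y_i-y_i(s)-\rho_i(a_i-a_i(s))\big)
\]
takes its values in a monotone set containing the origin. By
Lemma~\ref{lem:mult}(ii),
$\rho_i\int\ip{e_i}{a_i-a_i(s)}\le\int\ip{e_i}{y_i-y_i(s)}$. Evaluate both
sides by Lemma~\ref{lem:mult}(i), sum over $i$, and use $\dot x=f-v$ and
$\int e_1=j_1(s)$. This gives
\begin{equation}\label{eq:s1}
\int\ip{\dot u}{v}+\sum_i\rho_i\Big(\ell\|j_i(s)\|^2
+\int\big(\|\dot u_i\|^2+L^2\|e_i\|^2\big)\Big)
\le\gamma(s)\ip{j_1(s)}{v(s)}+\int\ip{\dot u-\gamma e_1}{f}.
\end{equation}

\noindent
\textbf{Step 2: an energy identity.} Put $m=v(s)+u+p-p(s)$, so that
$m(s)=v(s)+\ell j(s)$. By \eqref{eq:bvp},
\begin{equation}\label{eq:vm}
v-m=(\Pi u-u)+(\un p-p)+\sum_i\sigma_i\dot u_i+L^2e.
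\end{equation}
We have $\int\ip{\dot u}{\Pi u-u}=0$. Since $\dot u=\dot m-\dot p$ and also
$\dot u=\Pi j+\sum_i\sigma_ie_i$,
\begin{align*}
\int\ip{\dot u}{m}&=\tfrac12\|m(T)\|^2-\tfrac12\|m(s)\|^2-\int\ip{\dot p}{m},\\
\int\ip{\dot u}{e}&=\tfrac12\|j(s)\|^2+\int\sum_i\sigma_i\ip{e_i}{e}.
\end{align*}
It follows that
\begin{align*}
\int\ip{\dot u}{v}={}&\tfrac12\|m(T)\|^2-\tfrac12\|m(s)\|^2
+\tfrac{L^2}2\|j(s)\|^2-\int\ip{\dot p}{m}+\int\ip{\dot u}{\un p-p}\\
&+\int\sum_i\sigma_i\big(\ip{\dot u_i}{\dot u}+L^2\ip{e_i}{e}\big).
\end{align*}
Insert this in \eqref{eq:s1}. The integrands containing $\sigma_i$ and
$\rho_i$ add up to exactly
$Q_{\gamma,h}(\dot u_1,\dot u_2)+L^2Q_{\gamma,h}(e_1,e_2)$. Set
\[
\mathcal D=\sum_i\int\big(\|\dot u_i\|^2+L^2\|e_i\|^2\big),\qquad
\mathcal N=\int\big(\|\dot p\|^2+\|f\|^2\big).
\]
Using Lemma~\ref{lem:basic}(i) and dropping nonnegative terms on the left, we
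obtain
\begin{equation}\label{eq:s2}
\tfrac12\|m(T)\|^2+c_0\mathcal D\le\mathcal B+\int\ip{\dot p}{v}+\mathcal J,
\end{equation}
where
\begin{align*}
\mathcal B&=\tfrac12\|v(s)+\ell j(s)\|^2+\gamma(s)\ip{j_1(s)}{v(s)}
+|\rho|\ell\|j_1(s)\|^2,\\
\mathcal J&=\int\big(\ip{\dot p}{m-v}+\ip{\dot u}{p-\un p}
+\ip{\dot u-\gamma e_1}{f}\big).
\end{align*}

\noindent
\textbf{Step 3: absorption of the errors.} Since $j_i(T)=0$ and $L\ge2\ell$,
\[
\|j_i(s)\|^2=2\int\ip{e_i}{\Pi j_i}
=2\int\ip{e_i}{\dot u_i-\sigma_ie_i}\le\frac{2\mathcal D}{L}.
\]
Hence
$\mathcal B\le\frac12\|v(s)\|^2+C'\|v(s)\|\sqrt{\mathcal D/L}+C'\mathcal D/L$,
where $C'$ depends only on $\rho$ and $\nu$. Fix $L$, in terms of
$\rho,\nu,\mu_0,\vartheta$ only, so large that this implies
\[
\mathcal B\le\Big(\frac12+\frac\vartheta4\Big)\|v(s)\|^2
+\frac{c_0}4\mathcal D.
\]
Cells have length at most $\ell$, so
$\int\|\Pi u-u\|^2\le\ell^2\int\|\dot u\|^2$ and
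$\int\|\un p-p\|^2\le\ell^2\int\|\dot p\|^2$. By \eqref{eq:vm},
\begin{equation}\label{eq:vm2}
\int\|v-m\|^2\le C(\mathcal D+\mathcal N).
\end{equation}
Therefore
$\mathcal J\le C\sqrt{\mathcal N(\mathcal D+\mathcal N)}
\le\frac{c_0}4\mathcal D+C\mathcal N$, and \eqref{eq:s2} becomes
\begin{equation}\label{eq:s3}
E:=\|m(T)\|^2+c_0\mathcal D\le\Big(1+\frac\vartheta2\Big)\|v(s)\|^2
+2\int\ip{\dot p}{v}+C\mathcal N.
\end{equation}

\noindent
\textbf{Step 4: from $m(T)$ to $v(T)$.} If $T-s\ge1$, let $s'$ be the last node
in $[s,T-1]$; otherwise let $s'=s$. Then $T-s'\le1+\ell$. From
$\dot m=\dot u+\dot p$ we get $\|m\|^2\le C(E+\mathcal N)$ on $[s',T]$, and
\eqref{eq:vm2} gives $\int_{s'}^T\|v\|^2\le C(E+\mathcal N)$. Consequently some
node $t'\in[s',T]$ satisfies
\[
\|v(t')\|^2\le\|v(s)\|^2+C(E+\mathcal N).
\]
Indeed, this follows by averaging if $T-s\ge1$, and otherwise we take $t'=s$.
Since $\dot x=f-v$, we also have
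$\|x(T)-x(t')\|^2+\|p(T)-p(t')\|^2\le C(E+\mathcal N)$.
Lemma~\ref{lem:basic}(ii) now yields
\[
\|v(T)\|^2\le C_1\big(\|v(s)\|^2+E+\mathcal N\big)
\]
with $C_1\ge1$. Multiplying by $c=\min\{1,\vartheta/2\}/C_1$ and using
\eqref{eq:s3} proves \eqref{eq:key}.
\end{proof}

\subsection{Improved Convergence Rates for System \eqref{eq:TD}}
\begin{theorem}\label{thm:F}
Assume (H1), (H2) and $t\eta(t)\to0$. Every solution of \eqref{eq:F} satisfies
\[
\|F_{\gamma(t)}(x(t))\|=o(t^{-1/2}),\qquad\|\dot x(t)\|=o(t^{-1/2}),
\]
and converges weakly to a point of $S$. If $\int_{t_0}^\infty\eta=\infty$, it
converges strongly to $x^*$.
\end{theorem}

\begin{proof}
Let $\bar x\in S$, $\E=\frac12\|x-\bar x\|^2$ and $v=F_\gamma(\un x)$. By
\eqref{eq:chain}, Lemma~\ref{lem:basic}(iii) and Young's inequality,
\begin{equation}\label{eq:f1}
D\E\le-c\|v\|^2+\eta\ip{\hat x-x}{x-\bar x}+C\eta^2\|x-\hat x\|^2
\end{equation}
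for some $c,C>0$. The inner product equals
$\frac12\|\hat x-\bar x\|^2-\frac12\|x-\hat x\|^2-\E$. So, for large $t$,
\begin{equation}\label{eq:f2}
D\E\le-c\|v\|^2+\eta\big(\tfrac12\|\hat x-\bar x\|^2-\E\big),
\end{equation}
and $x$ is bounded by Lemma~\ref{lem:comp}.

For a large node $T$, let $T'$ be the first node in $[T/2,T]$. Apply
Theorem~\ref{thm:key} with $p=0$ and $f=-\eta(\un x-\hat x)=o(1/t)$. As $v$ is
stepwise, we get $\|v(T)\|^2\le C\|v(s)\|^2+o(1/T)$ uniformly in
$s\in[T',T]$. Integrating in $s$, and using \eqref{eq:f2} and
$\int_{T'}^T\eta\to0$, we find
\begin{equation}\label{eq:f3}
(T-T')\|v(T)\|^2\le C\big(\E(T')-\E(T)\big)+o(1),
\qquad T-T'\ge T/2-\ell.
\end{equation}
Thus $v\to0$. By Lemma~\ref{lem:basic}(ii), $F_{2\nu}(x)\to0$, so all weak
sequential cluster points of $x$ belong to $S$.

If $\int\eta<\infty$, then \eqref{eq:f2} shows that $\E$ converges for every
$\bar x\in S$, and Opial's lemma gives weak convergence. If $\int\eta=\infty$,
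take $\bar x=x^*$. The characterization of the projection gives
$\limsup\ip{\hat x-x^*}{x-x^*}\le0$, while \eqref{eq:f1} gives
\[
D\E\le\eta\big(-2\E+\ip{\hat x-x^*}{x-x^*}+O(\eta)\big).
\]
Lemma~\ref{lem:comp}, applied with arbitrarily small $M>0$, yields $\E\to0$.
In both cases $\E$ converges, so \eqref{eq:f3} gives $T\|v(T)\|^2\to0$.
Finally, $\dot x=-v+o(1/t)$.
\end{proof}

\begin{corollary}\label{cor:TD}
Assume (H1), and let $\gamma$ be measurable with values in a compact subset of
$I$. Suppose that the function $\tau$ in \eqref{eq:tau} satisfies
\begin{equation}\label{eq:two}
\tau(t)\to\infty,\qquad\tau(t)\delta(t)/\theta(t)\to0.
\end{equation}
\begin{enumerate}
\item[(i)] Every trajectory of \eqref{eq:TD} converges weakly to a point of
$S$, with $\|R_\gamma(x)\|=o(\tau^{-1/2})$ and
$\|\dot x\|=o(\dot\tau\,\tau^{-1/2})$. If
$\int_{t_0}^\infty\delta/(1-\Gamma)=\infty$, it converges strongly to
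$P_S\hat x$.
\item[(ii)] The hypotheses of \cite[Theorem 4.2(3)]{TD}, and hence those of
\cite[Theorem 4.3]{TD}, imply \eqref{eq:two} and $\dot\tau\asymp1/t$. Under
these hypotheses,
\[
\|\dot x(t)\|=o\Big(\frac1{t\sqrt{\log t}}\Big),\qquad
\|T_{\lambda(t),\gamma(t)}(x(t))\|=o\Big(\frac1{\lambda(t)\sqrt{\log t}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Assertion (i) is Theorem~\ref{thm:F} in the time $\tau$. For (ii), put
$\chi=\delta/(1-\Gamma)$. From \eqref{eq:coef},
\[
\alpha=\chi-\dot\chi/\chi,\qquad b-\dot\beta-\alpha\beta=-\chi\beta.
\]
The hypotheses in \cite{TD} involve three positive auxiliary functions, which
we denote by $\mathsf a,\mathsf c,\mathsf m$. The second identity shows that
the quantity called $\mathcal Q_1$ there equals $\beta w$, where
$w=\mathsf a^2+\mathsf c-\mathsf a\mathsf m\chi$. Their condition (C6) gives
$\mathsf m\asymp t$ and $\dot{\mathsf m}\asymp1$. Their other conditions then
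give
\begin{align*}
&(\mathsf a\mathsf m)'=\mathsf a\mathsf m\alpha-\mathsf a^2-\mathsf c
&&\text{by (C1)},\\
&\sup w<\infty,\qquad\sup t\beta/\lambda<\infty&&\text{by (C3), (C5)},\\
&\liminf tw\beta/\lambda>0&&\text{by (C2), (C11)},\\
&\alpha\ge(1+C_v)\dot{\mathsf m}/\mathsf m\ \text{ with }C_v>0
&&\text{by (C10)}.
\end{align*}
The two middle lines imply $\dot\tau=\gamma\beta/\lambda\asymp1/t$ and
$\liminf w>0$. The first line gives $(\mathsf a\mathsf m\chi)'=-\chi w$, so
$\int\chi<\infty$. Integrating $(\log\chi)'=\chi-\alpha$ and using the last
line, we get $\chi=O(t^{-1-C_v})$. Hence
$\delta/\theta=\chi\lambda/\beta=O(t^{-C_v})$. Since $\tau\asymp\log t$,
\eqref{eq:two} follows.
\end{proof}

\subsection{Accelerated Rates and Strong Convergence}
For a solution of \eqref{eq:A}, put $v=F_\gamma(\un x,\un p)=-\dot x$ and
$y=\un x-\gamma v$. At a node $t$, define
\[
\mathcal R(t):=\|v(t)\|+\|F_{\gamma(t)}(x(t))\|
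+\dist\big(0,(A+B)(y(t))\big).
\]

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and let $(x,z)$ solve \eqref{eq:A}, in continuous or
discrete time. Set
$\Delta=\|x(t_0)-x^*\|+\|z(t_0)-x^*\|+\|\hat x-x^*\|$. Then:
\begin{enumerate}
\item[(i)] $\mathcal R(t)\le C\Delta/t$ at every node, where $C$ depends only
on $\rho,\nu,\mu_0,k,t_0$ and $\varepsilon$;
\item[(ii)] $x(t)$, $y(t)$ and $z(t)$ converge strongly to $x^*=P_S\hat x$;
\item[(iii)] $\mathcal R(t)=o(1/t)$. In particular,
$\|\dot x(t)\|=o(1/t)$ and $\|R_{\gamma(t)}(x(t))\|=o(1/t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1 and 2, all constants and all thresholds for ``large $t$'' depend only
on the data listed in (i). By \eqref{eq:graph}, $v-p-Bx+By\in(A+B)y$ at nodes.
Together with the Lipschitz continuity of $B$ and Lemma~\ref{lem:basic}(ii),
this gives
\begin{equation}\label{eq:res}
\mathcal R+\|F_{2\nu}(x)\|\le C(\|v\|+\|p\|).
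\end{equation}

\noindent
\textbf{Step 1: boundedness.} Let
$\E=\frac12\|x-x^*\|^2+\frac12\|z-x^*\|^2$ and $d=\|\hat x-x^*\|$. By
\eqref{eq:chain} and Lemma~\ref{lem:basic}(iii), at nodes,
\begin{equation}\label{eq:a0}
D\E\le-\ip p{x-z}+C\|p\|^2+\varepsilon\ip{\hat x-z}{z-x^*}
+C\varepsilon^2\big(d^2+\|z-x^*\|^2\big).
\end{equation}
As $k>1$, the sum of the first two terms is at most $-\|x-z\|^2/t$ for large
$t$. By Young's inequality, the third term is at most
\[
-\varepsilon\|z-x^*\|^2+\varepsilon\ip{\hat x-x^*}{x-x^*}
+\frac{\|x-z\|^2}{2t}+\frac{t\varepsilon^2d^2}{2}.
\]
For large $t$ we have $t\varepsilon\le1$, $C\varepsilon\le1/4$ and
$C\le t/2$. Since $\E\le\|x-z\|^2+\frac32\|z-x^*\|^2$, we obtain
\begin{equation}\label{eq:a1}
D\E\le\varepsilon\Big(-\frac12\E+\ip{\hat x-x^*}{x-x^*}+t\varepsilon d^2\Big)
\le\frac\varepsilon4\big(12d^2-\E\big).
\end{equation}
On the remaining bounded time interval, \eqref{eq:a0} gives
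$D\E\le C(\E+d^2)$. Gronwall's lemma and Lemma~\ref{lem:comp} show that
$\E\le C\Delta^2$ at nodes, and hence everywhere by convexity. In particular,
\begin{equation}\label{eq:a2}
\|v\|+t\|p\|+t\|\dot z\|\le C\Delta.
\end{equation}

\noindent
\textbf{Step 2: decay of the residual.} Differentiating $tp=k(x-z)$ gives
\[
t\dot p=-kv+g,\qquad g:=-p-k\dot z.
\]
For a node $s_0$, let
$G=G(s_0):=\operatorname{ess\,sup}_{t\ge s_0}t\|g(t)\|$. By \eqref{eq:a2},
$G\le C\Delta$. Fix $\kappa\in(1,k)$ and $\vartheta>0$ with
$(1+\vartheta)\kappa<k$, and let $c,C$ be the constants of
Theorem~\ref{thm:key}. By Young's inequality and $0\le t-\un t\le\ell$, there
is $C_1$ such that, for all large $s_0$ and almost every $t\ge s_0$,
\begin{align*}
2\ip{\dot p}{v}+C\|\dot p\|^2
&\le-\frac{2k}t\|v\|^2+\frac2t\|g\|\|v\|
+\frac{2C}{t^2}\big(k^2\|v\|^2+\|g\|^2\big)\\
&\le-(1+\vartheta)\Big(\frac{2\kappa}{\un t}\|v\|^2
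-\frac{C_1G^2}{\un t^{\,3}}\Big).
\end{align*}
Fix a node $T\ge s_0$ and define, for $s\in[s_0,T]$,
\[
Y(s):=\frac{c}{1+\vartheta}\|v(T)\|^2
+\int_s^T\Big(\frac{2\kappa}{\un t}\|v\|^2-\frac{C_1G^2}{\un t^{\,3}}\Big)dt.
\]
Theorem~\ref{thm:key}, with $f=0$, gives $Y(s)\le\|v(s)\|^2$ at each node
$s\in[s_0,T]$. Therefore, at nodes $s<T$,
\[
DY(s)=-\frac{2\kappa}s\|v(s)\|^2+\frac{C_1G^2}{s^3}
\le-\frac{2\kappa}sY(s)+\frac{C_1G^2}{s^3}.
\]
The function
\[
W(s):=\|v(s_0)\|^2\Big(\frac{s_0}s\Big)^{2\kappa}
+\frac{C_1G^2}{(2\kappa-2)s^2}
\]
is convex, so $DW\ge\dot W=-2\kappa W/s+C_1G^2/s^3$. Also $Y(s_0)\le W(s_0)$.
For $s_0\ge2\kappa\ell$, Lemma~\ref{lem:comp} applied to $Y-W$ gives
$Y(T)\le W(T)$, that is,
\begin{equation}\label{eq:a3}
\frac{c}{1+\vartheta}\,T^2\|v(T)\|^2
\le s_0^2\|v(s_0)\|^2\Big(\frac{s_0}T\Big)^{2\kappa-2}
+\frac{C_1G(s_0)^2}{2\kappa-2}.
\end{equation}
Take for $s_0$ the first node beyond the required threshold. Then
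\eqref{eq:a3}, \eqref{eq:a2} and \eqref{eq:res} prove (i).

\smallskip\noindent
\textbf{Step 3: strong convergence and the little-$o$ rate.} By (i),
\eqref{eq:a2} and \eqref{eq:res}, $F_{2\nu}(x)\to0$. Thus the weak sequential
cluster points of $x$ lie in $S$, and $\limsup\ip{\hat x-x^*}{x-x^*}\le0$.
Moreover, $t\varepsilon\to0$ and
$\int\un\varepsilon\ge\int\varepsilon=\infty$. The first inequality in
\eqref{eq:a1} and Lemma~\ref{lem:comp} give $\E\to0$. Since $v\to0$, this
proves (ii).

It follows that $tp=k(x-z)\to0$ and $t\dot z\to0$, so $G(s_0)\to0$ as
$s_0\to\infty$. Letting first $T\to\infty$ and then $s_0\to\infty$ in
\eqref{eq:a3}, we obtain $Tv(T)\to0$. Assertion (iii) follows from
\eqref{eq:res}.
\end{proof}

\subsection{Sharpness of the Results}
\begin{proposition}\label{prop:sharp}
Fix $\nu>0$, $\rho>-\nu$, and constants $\gamma>\max\{0,-\rho\}$ and $h\ge0$.
Let $\hat x=0$. In each case below there are linear operators satisfying (H1)
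with the stated property.
\begin{enumerate}
\item[(i)] Suppose $\mu(\gamma)<h/2$. Then \eqref{eq:A}, and \eqref{eq:F} with
$\eta\to0$, have unbounded solutions in $\mathbb R^2$ when started at a
sufficiently large time.
\item[(ii)] Suppose $h=0$, $\mu(\gamma)=0$ and $\int\eta<\infty$. Then
\eqref{eq:F} has a solution with $\limsup\sqrt t\,\|F_\gamma(x(t))\|=\infty$.
\item[(iii)] Suppose $h=0$, $\mu(\gamma)>0$ and $\int\eta<\infty$. For every
positive function $\psi(t)\to0$, \eqref{eq:F} has a solution with
$\limsup\sqrt t\,\|F_\gamma(x(t))\|/\psi(t)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$, and write $\mu=\mu(\gamma)$ and
$\omega=\omega(\gamma)$. For large $M$, the equation
\[
\big(\mu+(\nu+\rho)q^2\big)\omega+Mq=\nu(\omega^2+q^2)
\]
has a real root $q=O(1/M)$. Put
\[
\xi=\mu+(\nu+\rho)q^2,\qquad X=\xi+\mathrm iM,\qquad
a_2=\omega+\mathrm iq,\qquad a_1=1-a_2.
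\]
Then $\ip{a_2}{X}=\nu|a_2|^2$. By \eqref{eq:Q}, $Q_{\gamma,0}(a_1,a_2)=\xi$,
which gives $\ip{a_1}{X-\gamma}=\rho|a_1|^2$. Let $A$ and $B$ be multiplication
by $a_1/(X-\gamma)$ and $a_2/X$. They are $\rho$-comonotone and
$\nu$-cocoercive, respectively. For large $M$ we have $\|\gamma A\|\le1/2$, so
$A$ is maximal by Proposition~\ref{prop:res}. By \eqref{eq:graph},
$F_\gamma(X)=1$, so $F_\gamma$ is multiplication by $1/X$.

For (i), choose $M$ with $2c:=(h-2\xi)/|X|^2>0$. Along \eqref{eq:A},
\[
D(|x|^2-|z|^2)=2c|x|^2+o(1)(|x|^2+|z|^2)\ge c(|x|^2-|z|^2)
\]
for large $t$. The solution starting from $(x,z)=(1,0)$ is therefore
unbounded. Along \eqref{eq:F} we get $D|x|^2\ge c|x|^2$ in the same way.

For (ii) and (iii), take the Hilbert direct sum of these examples over all
large integers $M$. It satisfies (H1) for the same reasons, and
\[
F_\gamma(x(t))=e^{-\int_{t_0}^t\eta}\,F_\gamma e^{-(t-t_0)F_\gamma}x(t_0),
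\qquad\|F_\gamma e^{-uF_\gamma}\|\ge|X|^{-1}e^{-u\xi/|X|^2}.
\]
If $\mu>0$, the choice $M=\lceil u^{1/2}\rceil$ bounds this operator norm below
by a multiple of $u^{-1/2}$. If $\mu=0$, then $\xi=O(M^{-2})$, and
$M=\lceil u^{1/4}\rceil$ gives a multiple of $u^{-1/4}$. The uniform
boundedness principle completes the proof.
\end{proof}

Under the hypotheses of \cite{TD} we have $\int\eta\,d\tau=\int\chi\,dt<\infty$
and $\eta=O(t^{-C_v})$. Part (iii) therefore shows that neither rate in
Corollary~\ref{cor:TD}(ii) can be improved.

\begin{remark}
Ordinary anchoring does not have the uniform bound of
Theorem~\ref{thm:main}(i). Consider
$\dot x+R_{\gamma(t)}(x)+\frac kt(x-\hat x)=0$, a case of \eqref{eq:int} whose
residual is $O(1/t)$ for constant $\gamma$ \cite{BN}. On $\mathbb C$ take
$A=0$, $x(1)=0$, $\hat x=1$ and $B=\mathrm i/M+2\nu/M^2$, which is
$\nu$-cocoercive for large $M$. Fix $\gamma_0\in I$ and an arbitrarily small
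$q>0$, and set
\[
t(u)=1+\frac{M^2}{\gamma_0}\int_0^u(1+q\cos Mw)\,dw,\qquad
\gamma(t(u))=\frac{\gamma_0}{1+q\cos Mu},\qquad T=t(1).
\]
As $M\to\infty$, we have $T\sim M^2/\gamma_0$, and variation of constants gives
\[
x(T)=\int_0^1ku^{k-1}e^{-(\mathrm iM+2\nu)(1-u)}(1+q\cos Mu)\,du+o(1).
\]
By the Riemann--Lebesgue lemma,
$|x(T)|\to\frac q2\int_0^1ku^{k-1}e^{-2\nu(1-u)}du>0$. Hence
$|R_{\gamma(T)}(x(T))|\ge cT^{-1/2}$ with $c>0$ independent of $M$.
\end{remark}

\section{Splitting Algorithm}\label{sec:alg}
Take $x_0=z_0=\hat x$, $t_0=2$, $k>1$ and $\varepsilon(t)=1/(t\log t)$. Given
step sizes $\gamma_n>0$ and relaxation parameters $\theta_n>0$, use cells of
length $h_n=\theta_n\gamma_n$. System \eqref{eq:A} then reads
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
p_n&=k(x_n-z_n)/t_n,\\
y_n&=J_{\gamma_nA}(x_n-\gamma_nBx_n-\gamma_np_n),\\
x_{n+1}&=(1-\theta_n)x_n+\theta_ny_n,\\
z_{n+1}&=z_n+h_n\big(p_n+\varepsilon(t_n)(\hat x-z_n)\big),\\
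t_{n+1}&=t_n+h_n.
\end{aligned}\right.
\end{equation}
Each iteration uses one evaluation of $B$ and one resolvent of $A$.

\begin{theorem}\label{thm:alg}
Assume (H1), $\sum_n\theta_n\gamma_n=\infty$, and
$\mu(\gamma_n)-\theta_n\gamma_n/2\ge\mu_0>0$ for all $n$.
\begin{enumerate}
\item[(i)] The sequences $x_n,y_n,z_n$ of \eqref{eq:alg} converge strongly to
$P_S\hat x$. The quantity
$\mathcal R_n=\|F_{\gamma_n}(x_n)\|+\dist(0,(A+B)y_n)$ satisfies
\[
\mathcal R_n\le\frac{C(\rho,\nu,\mu_0,k)\dist(\hat x,S)}{t_n}
\qquad\text{and}\qquad\mathcal R_n=o(1/t_n).
\]
In particular, $\mathcal R_n=o(1/n)$ if $\inf_n\theta_n\gamma_n>0$.
\item[(ii)] The relaxed forward-backward iteration
$x_{n+1}=x_n-\theta_nR_{\gamma_n}(x_n)$ converges weakly to a point of $S$,
and $\|F_{\gamma_n}(x_n)\|=o(t_n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}, and Theorem~\ref{thm:F} with $\eta=0$, in
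discrete time.
\end{proof}

\begin{remark}
No condition links $(\gamma_n,\theta_n)$ to $(\gamma_{n-1},\theta_{n-1})$, so
the parameters may be chosen by any adaptive or random rule that respects the
hypotheses. For $\rho=0$, the region $\theta\gamma<2\mu(\gamma)$ is
$\theta<2-\gamma/(2\nu)$. For $\theta=1$, it is the interval
$\max\{0,-2\rho\}<\gamma<2\nu$ used in \cite{TD}. Outside the closure of this
region, convergence fails by Proposition~\ref{prop:sharp}(i). The order $1/n$
of the uniform bound is optimal among deterministic methods, already for
$A=0$, by the lower bound of Park and Ryu \cite{PR}.
\end{remark}

\section{Conclusion}\label{sec:con}
For comonotone inclusions, an $o(1/t)$ residual and strong convergence to the
nearest solution can be obtained together, in continuous and discrete time,
with no regularity of the step size. The same estimate gives the optimal rates
for the system of \cite{TD}. We have not optimized the constants. The behavior
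of \eqref{eq:A} on the boundary $\mu(\gamma)=h/2$ remains open, and our results
do not cover the double inertial algorithm of \cite{TD} with nonzero inertial
parameters.

\end{document}
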